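# Simplifying the Sub-optimality Bound of Generative Auto-bidding with an Evaluator-Free Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

AIGB-Pearl (Mou et al., 2026) trains a generative bidding planner to maximize a learned score under a KL constraint and a Lipschitz constraint. Its main theorem bounds the sub-optimality of the resulting planner, and the published proof passes through an evaluator-bias theorem and several inequalities between probability metrics. We give a short, self-contained proof that never uses the evaluator. Each offline trajectory is labeled with its own quality, so the KL divergence bounds the probability that a planner misses the label. The theorem then follows by adding three inequalities. The resulting bound is also stronger: it holds for every feasible planner, and its KL terms are linear and independent of the horizon.

## 1 Introduction

Auto-bidding systems decide how an advertiser's budget is spent over a sequence of auctions. Because live experimentation is risky, they are commonly trained on logged data. AI-Generated Bidding (AIGB) (Guo et al., 2024) does this with a *planner* that generates a spending trajectory conditioned on a requested quality.

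Mou et al. (2026) extend AIGB with a learned *evaluator*, whose score the planner maximizes under KL and Lipschitz constraints. Their main result (their Theorem 3) bounds the performance gap between this planner and the optimal one. Its proof moves from true performance to score, compares the two scores, and moves back. These moves require a bound on the evaluator's bias away from the data. They also require converting KL divergence into Wasserstein distance, through Pinsker's inequality, a Wasserstein–total variation inequality, and the diameter of the trajectory space.

This invites a question: *how much of this machinery does the guarantee need?* We show that two observations replace it. First, both planners can be compared directly with the label of an offline trajectory. Second, the offline distribution conditioned on a label has exactly that quality, so each KL comparison concerns a single event.

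This paper makes three contributions: (i) a proof of the full theorem whose only outside tools are $\log u\le u-1$ and the Cauchy–Schwarz inequality; (ii) a stronger bound from the same proof, with no evaluator terms and no optimality assumption; (iii) an example showing that none of the three coefficients in this bound can be reduced.

## 2 Preliminaries

### 2.1 Problem Statement

We work in the model of Mou et al. (2026). An advertiser with budget $B>0$ bids over $T\ge1$ intervals, each with a given set of impressions. Impression $i$ has value $v_i>0$ and price $p_i>0$, and $R_m\triangleq\max_i v_i/p_i$ is the largest return on investment (ROI). In interval $t$, an action $a_t\ge0$ wins the impressions with $a_tv_i\ge p_i$. Let $\bar c_t$ and $\bar r_t$ be their total price and total value, each divided by $B$. The budget enforces $\sum_t\bar c_t\le1$.

**Definition 1 (Trajectory and Quality).** A *trajectory* is the resulting vector $\tau=(\bar c_1,\dots,\bar c_T)$. Its *quality* is $y(\tau)\triangleq\sum_t\bar r_t$.

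The states of Mou et al. also contain a time stamp and a fixed advertiser feature. These cancel in differences, so $\|\tau-\tau'\|_F$ is the Euclidean distance between cost vectors. As in their Appendix C.1, costs and rewards range over the same $T$ intervals.

**Offline Setting.** The dataset $\mathcal D$ consists of pairs $(\tau,y(\tau))$, as in their Eq. 3. We call $z=y(\tau)$ the *label*. Its distribution is $p_D(z)$, its mean is $\bar y$, and its maximum is $y_m$. The distribution of offline trajectories with label $z$ is $p_D(\cdot|z)$.

### 2.2 KL-Lipschitz-constrained Score Maximization

A planner $\theta$ assigns a trajectory distribution $p_\theta(\cdot|z)$ to each condition $z$. It is deployed at $y^*\triangleq(1+\epsilon)y_m$, where $\epsilon>0$. Given an evaluator $\hat y_\phi$, its true performance and its score are

$$
J(\theta)\triangleq\mathbb E_{\tau\sim p_\theta(\cdot|y^*)}[y(\tau)],\qquad L(\theta)\triangleq\mathbb E_{\tau\sim p_\theta(\cdot|y^*)}[\hat y_\phi(\tau)].
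$$

Let $W_1(P,Q)$ be the infimum of $\mathbb E\|\tau-\tau'\|_F$ over couplings of $\tau\sim P$ and $\tau'\sim Q$. A planner is *feasible* if

$$
\mathbb E_{z\sim p_D}\big[D_{\rm KL}\big(p_D(\cdot|z)\,\|\,p_\theta(\cdot|z)\big)\big]\le\delta_K \tag{1a}
$$

and, for all conditions $z,z'$,

$$
W_1\big(p_\theta(\cdot|z),p_\theta(\cdot|z')\big)\le L_p|z-z'|. \tag{1b}
$$

Let $\hat\theta$ maximize $L$ among feasible planners, and let $\theta^*$ maximize $J$ over the whole planner family. The mismatch between $\theta^*$ and the data is

$$
\delta_M\triangleq\mathbb E_{z\sim p_D}\big[D_{\rm KL}\big(p_D(\cdot|z)\,\|\,p_{\theta^*}(\cdot|y^*)\big)\big]. \tag{2}
$$

## 3 Method

The idea is to measure both planners against an offline label $z$. Write $g(z)\triangleq\mathbb E_{\tau\sim p_\theta(\cdot|z)}[y(\tau)]$ for the mean quality that $\theta$ delivers when asked for $z$. Then

$$
J(\theta^*)-J(\theta)=\underbrace{J(\theta^*)-z}_{\text{data mismatch}}+\underbrace{z-g(z)}_{\text{imitation}}+\underbrace{g(z)-g(y^*)}_{\text{extrapolation}}. \tag{3}
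$$

Section 3.1 gives two lemmas that control these terms, and Section 3.2 states the resulting bounds. The complete proof is in Appendix B.

### 3.1 Comparing a Planner with a Label

The first lemma handles extrapolation. Its second assertion is Theorem 1 of Mou et al., which we reprove by condensing their argument.

**Lemma 1 (Range and Slope of the Quality).** *All trajectories satisfy $0\le y(\tau)\le R_m$ and*

$$
|y(\tau)-y(\tau')|\le R_m\|\tau-\tau'\|_1\le\sqrt T R_m\|\tau-\tau'\|_F .
$$

The second lemma handles the other two terms.

**Lemma 2 (Missing the Label).** *Let $P,Q$ be trajectory distributions, and suppose that $y(\tau)=z$ almost surely under $P$. Then*

$$
\big|\mathbb E_{Q}[y(\tau)]-z\big|\le R_m\min\{1,D_{\rm KL}(P\|Q)\}.
$$

### 3.2 Sub-optimality Gap Bound

Applying the lemmas to Eq. 3 and averaging over $z$ gives our main inequality.

**Theorem 1 (Evaluator-Free Bound).** *Every feasible planner $\theta$ satisfies*

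$$
J(\theta^*)-J(\theta)\le R_m\min\{1,\delta_M\}+R_m\min\{1,\delta_K\}+\sqrt T R_mL_p\,(y^*-\bar y). \tag{4}
$$

Enlarging each term recovers the original guarantee.

**Theorem 2 (Sub-optimality Gap Bound; Mou et al., 2026, Theorem 3).** *Suppose that $\mathbb E_{\tau\sim\mathcal D}|y(\tau)-\hat y_\phi(\tau)|\le\delta_D$ and that $\hat y_\phi$ is $k\sqrt TR_m$-Lipschitz, where $k\ge0$. Then*

$$
J(\theta^*)-J(\hat\theta)\le2\delta_D+(1+2k)\sqrt TR_m\Big[\sqrt{\delta_M}+\sqrt{\delta_K}+(1+\epsilon)y_mL_p\Big]. \tag{5}
$$

**Theoretical Result Analysis.** Eq. 4 removes the term $2\delta_D$ and the factor $1+2k$ from Eq. 5, and replaces each $\sqrt{T\delta}$ by $\min\{1,\delta\}$. The guarantee therefore comes from the constraints alone. It applies to any feasible training iterate, however inaccurate the evaluator is. An accurate evaluator can still select a better feasible planner, but neither bound measures that benefit.

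**Remark 1.** *Exact labels are part of the model, but Theorem 2 does not depend on them. For noisy labels, a two-line substitute for Lemma 2 makes the same proof work (Appendix C).*

## 4 Examples

One small auction answers two Research Questions (**RQ**s), neither of which is needed for the proofs. (1) Can a coefficient in Eq. 4 be reduced when $\theta$ maximizes the score? (2) Does it matter that Eq. 2 evaluates $\theta^*$ at $y^*$?

### 4.1 Example Setup

Fix $s\in(0,1)$ and $R'\in(0,R_m)$. Each interval has two impressions: one with price $sB/T$ and ROI $R_m$, and one with price $(1-s)B/T$ and ROI $R'$. Let $\tau_0$, $\tau_s$ and $\tau_1$ win, in every interval, neither impression, only the first, and both, respectively. Their qualities are $0$, $sR_m$ and $sR_m+(1-s)R'$, and $\|\tau_s-\tau_0\|_F=s/\sqrt T$.

Let the dataset contain only $\tau_s$, so that $\bar y=y_m=sR_m$, and let $\hat y_\phi\equiv y_m$. The evaluator has zero training error, and every feasible planner maximizes the score. In each case below, the planner family consists of the two planners described.

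### 4.2 Sharpness

**To answer RQ(1):** Fix $\alpha,\beta,\gamma\in(0,1/2)$. Let $\theta^*$ output $\tau_1$ with probability $\alpha$ and $\tau_s$ otherwise. Let $\hat\theta$ output either $\tau_0$ or $\tau_s$. Its probability of $\tau_0$ rises linearly from $\beta$ at condition $y_m$ to $\beta+\gamma$ at condition $y^*$, and is constant outside that range.

Then $\delta_M=-\log(1-\alpha)$, and $\hat\theta$ is feasible for $\delta_K=-\log(1-\beta)$ and $L_p=\gamma s/(\sqrt T(y^*-\bar y))$. The gap equals $(1-s)R'\alpha+sR_m(\beta+\gamma)$, that is,

$$
J(\theta^*)-J(\hat\theta)=(1-s)R'\big(1-e^{-\delta_M}\big)+sR_m\big(1-e^{-\delta_K}\big)+\sqrt TR_mL_p(y^*-\bar y).
$$

Isolate any one term by sending the other two probabilities to zero. The third term matches Eq. 4 exactly. The ratio of the first to its counterpart in Eq. 4 tends to $1$ as $\alpha,s\to0$ and $R'\to R_m$. The ratio for the second tends to $1$ as $\beta\to0$ and $s\to1$. Hence no term of Eq. 4 can be multiplied by a constant smaller than $1$.

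### 4.3 Definition of the Mismatch

**To answer RQ(2):** Eq. 2 is the definition in the main text of Mou et al. and in their proof. The restatement in their Appendix C.5 conditions $\theta^*$ on the label instead of $y^*$. This must be read as a misprint, because that variant is false.

Indeed, let $\hat\theta$ always output $\tau_s$, and let $\theta^*$ output $\tau_s$ at $y_m$ and $\tau_1$ at all other conditions. The variant mismatch is zero, and $\delta_D,\delta_K,L_p$ may be arbitrarily small. The gap nevertheless equals $(1-s)R'$.

## 5 Conclusions

The sub-optimality guarantee of AIGB-Pearl rests on two facts: an extra unit of cost buys at most $R_m$ units of value, and the KL divergence bounds the probability of missing a label. Using them directly gives a shorter proof and a stronger bound. Certifying the benefit of score maximization itself calls for a guarantee that distinguishes among feasible planners.

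## Appendix A Related Works

### A.1 Guarantees for Generative Auto-bidding

The closest work is Mou et al. (2026), whose proof of Theorem 2 is the only earlier one we know. We keep two of their ideas: the nested winning sets behind Lemma 1, and the separation of imitation error from sensitivity to the condition. We also use the elementary direction of Kantorovich–Rubinstein duality, which we derive from the definition of $W_1$. Our proof omits their evaluator-bias theorem, their Lipschitz additivity lemma, Pinsker's inequality, the Wasserstein–total variation inequality, the diameter computation, and the triangle inequality for $W_1$.

Later analyses address different questions. Yang et al. (2026) bound the loss from using a single bid multiplier, and Yao et al. (2026) study the stagnation of iteratively trained diffusion planners.

### A.2 Bounding Rewards by Divergences

Controlling a bounded reward by the square root of a KL divergence is standard; see Mroueh (2024) and Xu et al. (2026) for recent uses. It is also known that low variance improves this rate. Talebi and Maillard (2018) use variance-aware transportation inequalities, and Foster et al. (2024) bound the regret against a deterministic expert linearly in the squared Hellinger distance.

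Lemma 2 is an elementary zero-variance instance of this phenomenon. Its proof is the textbook argument for the nonnegativity of KL divergence (cf. Cover and Thomas, 2006, Chapter 2), restricted to one event. Our contribution is to observe that conditioning on the label puts the AIGB-Pearl theorem in this case, and that Eq. 3 bypasses the evaluator.

## Appendix B Theoretical Proofs

### B.1 Proof of Lemma 1

Summing $0\le v_i\le R_mp_i$ over all impressions won gives $0\le y(\tau)\le R_m\sum_t\bar c_t\le R_m$.

In interval $t$, the larger of two actions wins every impression that the smaller one wins. Summing the same inequality over the additional impressions gives $|\bar r_t-\bar r'_t|\le R_m|\bar c_t-\bar c'_t|$. Now sum over $t$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Lemma 2

Let $A=\{\tau:y(\tau)=z\}$, and let $f,h$ be the densities of $P,Q$ with respect to $P+Q$. The inequality $\log u\le u-1$ gives $f\log(f/h)\ge f-h$, with the usual conventions when a density vanishes. Since $P(A)=1$,

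$$
D_{\rm KL}(P\|Q)=\int_A f\log\frac fh\ \ge\ \int_A(f-h)=Q(A^c).
$$

Also $Q(A^c)\le1$. The claim follows because $|y(\tau)-z|$ is zero on $A$ and, by Lemma 1, at most $R_m$ elsewhere. ∎

### B.3 Proof of Theorems 1 and 2

Fix a label $z\le y_m$. Lemma 2 with $P=p_D(\cdot|z)$ gives

$$
J(\theta^*)-z\le R_m\min\big\{1,\,D_{\rm KL}\big(p_D(\cdot|z)\,\|\,p_{\theta^*}(\cdot|y^*)\big)\big\}, \tag{6}
$$

$$
z-g(z)\le R_m\min\big\{1,\,D_{\rm KL}\big(p_D(\cdot|z)\,\|\,p_{\theta}(\cdot|z)\big)\big\}. \tag{7}
$$

For any coupling $(\tau,\tau')$ of $p_\theta(\cdot|z)$ and $p_\theta(\cdot|y^*)$, Lemma 1 gives

$$
g(z)-J(\theta)=\mathbb E[y(\tau)-y(\tau')]\le\sqrt TR_m\,\mathbb E\|\tau-\tau'\|_F .
$$

Taking the infimum over couplings and using Eq. 1b, we obtain

$$
g(z)-J(\theta)\le\sqrt TR_mL_p\,(y^*-z). \tag{8}
$$

Add Eqs. 6–8 and average over $z\sim p_D$. Since $\mathbb E\min\{1,X\}\le\min\{1,\mathbb EX\}$, Eqs. 1a and 2 yield Theorem 1.

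For Theorem 2, take $\theta=\hat\theta$ and use $\min\{1,\delta\}\le\sqrt{T\delta}$, $\;y^*-\bar y\le(1+\epsilon)y_m$, and $k,\delta_D\ge0$. ∎

## Appendix C Extending the Proof to Other Settings

**Noisy Labels.** Let $p_D(\cdot|z)$, for $z\in[0,y_m]$, be arbitrary trajectory distributions. We replace Lemma 2 by the classical Hellinger argument (Tsybakov, 2008, Section 2.4). For any $P,Q$ with densities $f,h$, the inequality $\log u\le u-1$ at $u=\sqrt{h/f}$ gives

$$
D_{\rm KL}(P\|Q)\ge2\int\big(f-\sqrt{fh}\big)=\big\|\sqrt f-\sqrt h\big\|_2^2 .
$$

Hence, by Cauchy–Schwarz and $\|\sqrt f+\sqrt h\|_2\le2$,

$$
|\mathbb E_Py-\mathbb E_Qy|=\Big|\int\big(y-\tfrac{R_m}2\big)(f-h)\Big|\le\tfrac{R_m}2\big\|\sqrt f+\sqrt h\big\|_2\big\|\sqrt f-\sqrt h\big\|_2\le R_m\sqrt{D_{\rm KL}(P\|Q)}.
$$

Use this bound in Eqs. 6 and 7, with the intermediate value $z$ replaced by $\mathbb E_{p_D(\cdot|z)}[y(\tau)]$. Add Eq. 8 and average using $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$. This gives Eq. 4 with $\sqrt\delta$ in place of each $\min\{1,\delta\}$, which still implies Theorem 2.

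**Continuous Costs and Random Traffic.** The auction enters the proof only through Lemma 1. To define $y$ on all nonnegative cost vectors with $\sum_t\bar c_t\le1$, buy impressions in decreasing order of ROI, allowing a fraction of the last one and assigning no value to any surplus. Each $\bar r_t$ is then a piecewise linear function of $\bar c_t$ that vanishes at zero and has slopes in $[0,R_m]$, so Lemma 1 still holds. Its inequalities also survive averaging $y$ over random traffic with ROI at most $R_m$.

**Transport Cost.** The practical algorithm of Mou et al. (their Section 3.2.2) defines $W_1$ with the cost $\|\tau-\tau'\|_1$. Under that convention, the $\ell_1$ bound in Lemma 1 removes the factor $\sqrt T$ from Eq. 8, and hence from Eq. 4.
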